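\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\z}{\bm{z}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\vt}{\vartheta}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{\bf\Large On the exact posterior variance under\\ unidentified transformation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Zhong, Yang, Shen, Li and Liu gives the posterior variance of the transformation function in an unidentified transformation model, up to a remainder of order $n^{-1}$.
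We show that this theorem is false as stated, and we replace it with an exact identity of the same shape.
The identity is proved by one change of variables, and it holds for every data set with a proper posterior.
Under additional nondegeneracy conditions, it splits the variance into a nonvanishing term and a remainder of order $n^{-1}$, and it gives the limit in closed form.
No L\'evy process or Bernstein--von Mises theorem is needed.
\end{abstract}

\section{Introduction}

This article concerns Bayesian inference in the model \citep{cuzick}
\begin{equation}\label{ltm}
h(y)=\bbeta^\T\z+\epsilon ,
\end{equation}
in which the increasing function $h$, the coefficient $\bbeta\in\R^q$ and the law of the error $\epsilon$ are all unknown.
An increasing affine map applied to both sides does not change the law of $y$ given $\z$, so the model is unidentified.
Earlier work deals with this in two ways.

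i) One may \textit{normalize the parameters} by fixing a location and a scale, and then estimate them by smoothing \citep{horowitz} or by ranks \citep{schen}.

ii) One may \textit{leave the parameters unidentified} and let the prior supply what the likelihood does not.
Given the identified part of a parameter, the rest keeps its conditional prior \citep{poirier}, and large-sample questions reduce to the identified part \citep{gustafson}.
\citet{zhong} take this route for model \eqref{ltm}, with a spline prior for $H=e^h$ and a Weibull mixture for $e^\epsilon$.
Their main result, Theorem~2, is an asymptotic formula for the posterior variance of $H$ at a knot.
They derive it from a L\'evy process representation, a semiparametric Bernstein--von Mises theorem and three successive variance decompositions.

That formula \textbf{cannot be proved as stated}, because it has counterexamples under its own hypotheses.
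The correct formula has a much shorter proof.
The likelihood ignores a common factor in the spline coefficients and the Weibull scales, and the prior makes this factor conditionally Gamma distributed.
This is the classical Gamma--Dirichlet factorization.
The closest earlier use of it that we know is by \citet{caron}, for the total skill in Bradley--Terry models.

We obtain three results.
\begin{itemize}
\item We prove an \textit{exact variance formula} (Theorem~\ref{thm:exact}).
It assumes nothing about the law of the data and has no remainder.
\item We show that the formula of \citet{zhong} can be \textit{too small by an arbitrarily large factor}, however its unspecified constants are chosen (Theorem~\ref{thm:false}).
\item We prove a \textit{corrected asymptotic formula} (Theorem~\ref{thm:asym}).
It needs conditions beyond theirs, and its $n^{-1}$ remainder is measured from a data-dependent leading term.
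\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec:model} sets up the model and the priors.
Section~\ref{sec:var} states the three results.
Section~\ref{sec:proper} checks that a flat prior on $\bbeta$ is allowed, and Section~\ref{sec:disc} discusses scope.
Complete proofs are in the \textit{Supplement}; they use no result of \citet{zhong}.

\section{Working model and priors}\label{sec:model}

\subsection{Multiplicative form of the model}

Map the response into a bounded interval $(0,\tau)$ and exponentiate \eqref{ltm}. This gives
\begin{equation}\label{work}
H(y)=\xi\exp(\bbeta^\T\z),
\end{equation}
with $\xi>0$ independent of $\z$.
Write $W$ for the distribution function of $\log\xi$.
The conditional distribution function and density of $y$ are
\begin{equation}\label{lik}
F(s|\z)=W\{\log H(s)-\bbeta^\T\z\},\qquad
f(s|\z)=W'\{\log H(s)-\bbeta^\T\z\}\frac{H'(s)}{H(s)} .
\end{equation}
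The likelihood of $\D=\{(y_i,\z_i)\}_{i=1}^n$ is the product of the $f(y_i|\z_i)$, with $1-F(y_i|\z_i)$ in place of $f(y_i|\z_i)$ for a right-censored response.

\subsection{Spline and mixture priors}

Take knots $0=s_0<s_1<\dots<s_J<\tau$ and an order $r\ge1$, and let $K=J+r$. Set
\begin{equation}\label{bnp}
H(s)=\sum_{k=1}^K\alpha_kB_k(s),\qquad
\Pr(\xi>x)=\sum_{l=1}^Lp_l\exp\{-(x/\psi_l)^{\nu_l}\},
\end{equation}
where the $B_k$ are I-splines \citep{ramsay}.
They are linearly independent, continuous and nondecreasing, with $B_k(0)=0$ and $B_k(\tau)=1$.
On each knot interval they are polynomials of degree at most $r$, and $B_1(s_1)=1$, $B_{r+1}(s_1)=0$.
Because B-splines sum to one,
\begin{equation}\label{identity}
s=\sum_k\gamma_kB_k(s),
\end{equation}
where the $\gamma_k$ are positive, sum to $\tau$ and depend continuously on the knots.
Derivatives at knots are taken from the left.

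The $\alpha_k$, $\psi_l$ and $\nu_l$ have exponential priors with rates $\eta$, $\zeta$ and $\rho$, respectively.
The weights $\bm p$ have a truncated stick-breaking prior, whose density is positive and continuous on the open simplex.
These priors and the prior $\pi(\bbeta)$ are independent.

\section{Posterior variance of the transformation}\label{sec:var}

\subsection{The exact formula}

Define
\[
N=K+L,\qquad G_s=\frac{\eta H(\tau)+\zeta\sum_l\psi_l}{H(s)},\qquad
\vt=\Bigl(\frac{\bm\alpha}{H(\tau)},\frac{\bm\psi}{H(\tau)},\bm p,\bm\nu,\bbeta\Bigr)
\equiv(\bm a,\bm b,\bm p,\bm\nu,\bbeta).
\]
Both $G_s$ and the likelihood are functions of $\vt$ alone.
Let $\Theta$ be the range of $\vt$: the vectors $\bm a$ and $\bm p$ lie in open simplices, and $\bm b$ and $\bm\nu$ have positive entries.

\begin{theorem}[Exact posterior variance]\label{thm:exact}
Let $\D$ be any data set, censored or not, for which the posterior is proper. The knots may depend on $\D$.
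For every $s\in(0,\tau]$, the law of $H(s)$ given $(\vt,\D)$ is Gamma with shape $N$ and rate $G_s$, and
\begin{equation}\label{exact}
\V\{H(s)|\D\}=N^2\,\V(G_s^{-1}|\D)+N\,\E(G_s^{-2}|\D).
\end{equation}
\end{theorem}

The proof, in \textit{Supplement}~\ref{pf:exact}, takes a few lines.
It also covers Gamma priors on the $\alpha_k$ and $\psi_l$ with the same rates, if $N$ is read as the sum of their shapes.

\subsection{Comparison with the earlier formula}

\citet{zhong} work under four conditions.\\
(A1) There are no ties among the responses.\\
(A2) The covariate $\z$ is bounded.\\
(A3) The prior density of $\bbeta$ is positive and continuous.\\
(A4) The true law of $\xi$ has the form \eqref{bnp}, with positive weights and finite shapes.

Put $\omega_j=j+\sum_{i=1}^r\{B_{j+i}(s_j)-B_{j+i}(s_{j-1})\}$.
Their Theorem~2 asserts that, for some positive constants $c_{lj}$ and $r_l$ with $r_1=1$, and for all $j=1,\dots,J$,
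\begin{equation}\label{claim}
\begin{gathered}
\V\{H(s_j)|\D\}=\mathcal V_j+O(n^{-1}),\\
\mathcal V_j=\V_{\nu_1}(g_j^{-1})+\E_{\nu_1}(g_j^{-2}),\qquad
g_j=\zeta\sum_lc_{lj}^{1/(r_l\nu_1)}+\frac{\eta}{\omega_j},
\end{gathered}
\end{equation}
where the moments are taken under the prior of $\nu_1$.
They interpret the constants as $c_{lj}=\{\psi_l/H(s_j)\}^{\nu_l}$ and $r_l=\nu_l/\nu_1$.
In this notation $G_{s_j}$ is $g_j$ with $H(\tau)/H(s_j)$ in place of $1/\omega_j$.
Formula \eqref{exact} makes two further changes: it has the factors $N^2$ and $N$, and it uses posterior moments.

No choice of constants absorbs these changes.
Let $M=\omega_j/\eta$ and $\mu=\E_{\nu_1}(g_j^{-1})$. Since $0<g_j^{-1}\le M$, we always have
$\mathcal V_j=2\E_{\nu_1}(g_j^{-2})-\mu^2\le2M\mu-\mu^2\le M^2$.
As $\omega_1\le r$, it follows that
\begin{equation}\label{ceiling}
\mathcal V_1\le r^2/\eta^2 .
\end{equation}
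The actual posterior variance obeys no such bound.

\begin{theorem}[Failure of the earlier formula]\label{thm:false}
Let $L=q=1$. Fix $r,J\ge1$, rates $\eta,\zeta,\rho>0$ and a proper prior satisfying (A3).
There are a $\tau$ and a law of uncensored i.i.d.\ data from model \eqref{work}, satisfying (A1), (A2) and (A4), such that
\[
\liminf_{n\to\infty}\V\{H(s_1)|\D\}\ge\frac{J+r+1}{2(\eta+\zeta)^2}\qquad\text{almost surely}.
\]
Here the knots $s_j$ are the $j/(J+1)$ quantiles of $y$, either of the population or of the sample.
\end{theorem}

For large $J$ this contradicts \eqref{claim} and \eqref{ceiling}.
The contradiction remains if $O(n^{-1})$ is weakened to $o_P(1)$, and if the constants may depend on the data and the hyperparameters.
The proof is in \textit{Supplement}~\ref{pf:false}.

\begin{remark}[Source of the discrepancy]
Step~2 in the proof of \eqref{claim} treats the prior of $H(s_j)$ as exponential and restricts the joint prior density to a ray without a Jacobian.
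This yields an exponential law where the Gamma law of Theorem~\ref{thm:exact} belongs.
Step~3 then averages over the prior of $\nu_1$, as if every power $H^c$ were again a spline of the form \eqref{bnp}.
\end{remark}

\subsection{Large-sample behavior}

A spline is finite at $\tau$, so $F(\tau|\z)<1$.
We regard the remaining mass as censored at $\tau$, and write $P_\vt$ for the resulting law of $(y,\z)$.
We use the following conditions.\\
(C1) The knots are fixed, and the data are i.i.d.\ from $P_{\vt_0}$ for some $\vt_0\in\Theta$.\\
(C2) The support of $\z$ contains an open ball $U$, and $\bbeta_0\ne\bm0$.\\
(C3) The pairs $(b_{l0},\nu_{l0})$ are distinct, and $H_0=\sum_ka_{k0}B_k$ has degree exactly $r$ on some knot interval.

Condition (C2) is of the kind used to identify $h$ up to an affine map \citep{horowitz}.
Condition (C3) holds for almost every $\vt_0$.
It excludes redundant components and keeps the powers $H_0^c$, $c\ne1$, out of the spline space.

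\begin{theorem}[Corrected asymptotic variance]\label{thm:asym}
Assume (A2), (A3) with a proper prior, and (C1) to (C3). Uniformly in $s\in(0,\tau]$,
\[
\V\{H(s)|\D\}=N\{\E(G_s^{-1}|\D)\}^2+O_P(n^{-1})
=\frac{N\,H_0(s)^2}{(\eta+\zeta\sum_lb_{l0})^2}+O_P(n^{-1/2}).
\]
\end{theorem}

The proof is in \textit{Supplement}~\ref{pf:asym}.
The theorem confirms the qualitative conclusion of \citet{zhong}: the posterior variance does not vanish, and its size is set by the prior.
The limit does not involve $\rho$.

\begin{example}
Take $r=4$, $J=4$ and $L=12$, the dimensions used in their simulations, so that $N=20$.
As $\bm a_0\to(1,0,\dots,0)$ and $\bm b_0\to\bm0$, the limit in Theorem~\ref{thm:asym} at $s_1$ tends to $20/\eta^2$.
By \eqref{ceiling}, $\mathcal V_1\le16/\eta^2$.
Hence, with censoring at $\tau$, \eqref{claim} also fails in these dimensions for an open set of true parameters.
\end{example}

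\section{Properness of the joint posterior}\label{sec:proper}

The one hypothesis of Theorem~\ref{thm:exact} is easy to verify.

\begin{proposition}\label{prop:proper}
Suppose that the covariates of the uncensored observations span $\R^q$ and that $\pi(\bbeta)$ is bounded, for instance flat.
Then the posterior under the priors of Section~\ref{sec:model} is proper.
\end{proposition}

This is Theorem~3 of \citet{zhong} for their exponential hyperpriors.
The proof in \textit{Supplement}~\ref{pf:proper} keeps their device of integrating $\bbeta$ against $q$ observations.

\section{Discussion}\label{sec:disc}

By \eqref{factor} below, the prior of $\vt$ depends on $(\eta,\zeta)$ only through $\zeta/\eta$.
Multiplying both rates by $\lambda$ therefore divides $\V\{H(s)|\D\}$ by $\lambda^2$ and leaves every posterior predictive distribution unchanged.
\citet{caron} make the corresponding observation for their model.
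So the size of this variance does not by itself measure the influence of the prior on prediction.
Our results concern the posterior and not any sampler, and they do not contradict the numerical findings of \citet{zhong}.

Theorem~\ref{thm:exact} covers sample-quantile knots, redundant mixture components and misspecified models.
We do not claim the rates of Theorem~\ref{thm:asym} in those cases.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix
\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

\begin{proof}
Put $t=H(\tau)=\sum_k\alpha_k$.
The substitution $(\bm\alpha,\bm\psi)=t(\bm a,\bm b)$ has Jacobian $t^{N-1}$, so the prior density of $(t,\bm a,\bm b)$ is proportional to
\begin{equation}\label{factor}
t^{N-1}\exp\Bigl\{-t\Bigl(\eta+\zeta\sum_lb_l\Bigr)\Bigr\}.
\end{equation}
The likelihood involves $(\bm\alpha,\bm\psi)$ only through the functions $H/\psi_l$, so it is free of $t$.
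Given $(\vt,\D)$, therefore, $t$ is Gamma with shape $N$ and rate $\eta+\zeta\sum_lb_l$.
Hence $H(s)=t\sum_ka_kB_k(s)$ is Gamma with shape $N$ and rate $G_s\ge\eta$.
Its conditional mean is $N/G_s$ and its conditional variance is $N/G_s^2$.
The law of total variance gives \eqref{exact}.
\end{proof}

\subsection{Preliminaries for the large-sample results}

From here on we normalize $H(\tau)=1$, so that $H=\sum_ka_kB_k$ and
\[
W(u)=1-\sum_lp_le^{-x_l(u)},\qquad x_l(u)=(e^u/b_l)^{\nu_l}.
\]
Let $\Pi$ be the prior of $\vt$.
Integrating \eqref{factor} over $t$ shows that, under (A3), $\Pi$ has a positive continuous density on $\Theta$.
Let $f_\vt$ be the conditional density of $P_\vt$, including the atom at $\tau$.
Let $R_n(\vt)$ be the likelihood ratio of $P_\vt^n$ to the true law of the data.
The posterior is proportional to $R_n\,d\Pi$, and for every event $E_n$,
\begin{equation}\label{test}
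\E\{1_{E_n}R_n(\vt)\}\le P_\vt^n(E_n).
\end{equation}
We bound the numerator and the denominator of the posterior separately, following \citet{schwartz} and \citet{lecam}.
We use two published inequalities.
\begin{itemize}
\item The frequency of an event in $n$ independent trials exceeds its probability by $\varepsilon$ or more with probability at most $e^{-2n\varepsilon^2}$. The same bound holds for deviations below \citep{hoeffding}.
\item The empirical distribution function $F_n$ of $n$ i.i.d.\ random vectors with distribution function $F$ satisfies $\Pr(\sqrt n\sup|F_n-F|>M)\le Ce^{-M^2}$, where $C$ depends only on the dimension \citep{kiefer}.
\end{itemize}

\begin{lemma}\label{lem:smooth}
For bounded $\z$ and $\vt$ in a compact subset of $\Theta$, the first two derivatives of $\log f_\vt(y|\z)$ in $\vt$ are bounded by $C(1+\log^2y)$, with $C$ independent of the knot positions.
Moreover, $\log^2y$ is $P_\vt$-integrable.
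\end{lemma}

\begin{proof}
The bound is clear at the atom.
For $y<\tau$, the ratios $B_k/H$ and $B_k'/H'$ are at most $1/a_k$, so $\log H$ and $\log H'$ have bounded derivatives in $\bm a$.
By \eqref{identity}, $(\min_ka_k)y/\tau\le H(y)\le1$.
Thus $u=\log H(y)-\bbeta^\T\z$ is bounded above and is $O(1+|\log y|)$.
Now $\log W'(u)=\log\sum_le^{v_l}$ with $v_l=\log(p_l\nu_l)+\log x_l-x_l$, and the $x_l$ are bounded.
Each $v_l$ has first derivatives $O(1+|\log y|)$ and second derivatives $O(1+\log^2y)$, so the same holds for $\log W'(u)$.
Integrability follows from $P_\vt(y\le s)=O(s^{\min_l\nu_l})$ as $s\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:false}}\label{pf:false}

We concentrate the responses near $1$, which forces $H(s_1)$, $H(\tau)$ and the Weibull scale to be nearly equal.

\begin{proof}
\textbf{Step 1: the data.}
Let $\kappa$ be large, and put
\[
\tau=\kappa^{1/\kappa},\qquad t_x=e^{x/\kappa},\qquad
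S(s)=\frac{e^{-s^\kappa}-e^{-\kappa}}{1-e^{-\kappa}} .
\]
Let $z=0$ with probability $1/2$, and let $z$ be uniform on $(0,1)$ otherwise.
Generate $y$ from \eqref{work} with $\Pr(\xi>x)=e^{-x^\kappa}$, coefficient $-1/\kappa$ and transformation $(-\log S)^{1/\kappa}$.
This transformation increases from $0$ to $\infty$ on $(0,\tau)$, so nothing is censored, and (A1), (A2) and (A4) hold.
We have $\Pr(y>s|z)=S(s)^{e^z}$.

Let $\vt^\circ$ be the parameter with $H(s)=s/\tau$, $b=1/\tau$, $\nu=\kappa$ and $\beta=-1/\kappa$.
It lies in $\Theta$ by \eqref{identity}.
Since $S(s)\le e^{-s^\kappa}$ and $e^z\ge1$, the true density $f_*$ satisfies
\begin{equation}\label{dom}
f_*(s|z)=\frac{e^zS(s)^{e^z-1}\kappa s^{\kappa-1}e^{-s^\kappa}}{1-e^{-\kappa}}
\le\frac{f_{\vt^\circ}(s|z)}{1-e^{-\kappa}} .
\end{equation}
As $\kappa\to\infty$, $S(t_x)\to\exp(-e^x)$.
Hence there is an $X>0$, depending only on $J$, such that the $J$ population quantiles lie in $(t_{-X},t_X)$ for all large $\kappa$.

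\step{Step 2: parameters that fit three probabilities.}
Take any knots in $(t_{-X},t_X)$. Let $A$ be the set of $\vt$ such that
\[
|1-F_\vt(t_x|0)-S(t_x)|>4/\kappa\quad\text{for some }x\in\{-X-1,\,-X,\,X+1\}.
\]
The estimates in this step are as $\kappa\to\infty$, uniformly in the knots and in $\vt\notin A$.
Taking logarithms twice gives
\begin{equation}\label{three}
\nu\log\{H(t_x)/b\}=x+o(1)
\end{equation}
at the three points.
On $[0,t_{-X}]$ the function $H/H(t_{-X})$ is a polynomial of degree at most $r$ with values in $[0,1]$, so its derivative is $O(1)$.
Thus $\log\{H(t_{-X})/H(t_{-X-1})\}=O(1/\kappa)$, and \eqref{three} forces $1/\nu=O(1/\kappa)$.
By \eqref{three} and monotonicity, $H/b=1+O(1/\kappa)$ throughout $[t_{-X},t_{X+1}]$.

On $[t_X,\tau]$ the function $H/b-1$ is a single polynomial of degree at most $r$.
This interval is $O(\log\kappa)$ times as long as $[t_X,t_{X+1}]$.
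Lagrange interpolation at $r+1$ equally spaced points of the shorter interval gives $H(\tau)/b=1+O(\kappa^{-1}\log^r\kappa)$.
Therefore $G_{s_1}=\eta+\zeta+o(1)$.
Now fix $\kappa$ so large that $\kappa^{-2}>3e^{-\kappa}$ and $G_{s_1}^2\le2(\eta+\zeta)^2$ off $A$.
Since $N=J+r+1$, Theorem~\ref{thm:exact} gives
\[
\V\{H(s_1)|\D\}\ge\frac{J+r+1}{2(\eta+\zeta)^2}\,\Pi(A^c|\D).
\]
It remains to show that $\Pi(A|\D)\to0$ almost surely.

\step{Step 3: population knots.}
On a small ball of radius $\varepsilon$ about $\vt^\circ$, \eqref{dom} and Lemma~\ref{lem:smooth} give
\[
\log R_n\ge-2ne^{-\kappa}-C\varepsilon\sum_i(1+\log^2y_i).
\]
By \eqref{dom}, $\log^2y$ is integrable, so we may choose $\varepsilon$ with $C\varepsilon\,\E(1+\log^2y)<e^{-\kappa}$.
By the strong law, $\int R_n\,d\Pi\ge\exp(-3ne^{-\kappa})$ for all large $n$, almost surely.

Let $E_n$ be the event that the frequencies of the three events $\{y\le t_x,\,z=0\}$ are within $1/\kappa$ of their true probabilities.
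Almost surely, $E_n$ holds for all large $n$.
For $\vt\in A$, one of these probabilities under $P_\vt$ differs from its true value by more than $2/\kappa$.
By \eqref{test} and Hoeffding's inequality,
\begin{equation}\label{num}
\E\Bigl(1_{E_n}\int_AR_n\,d\Pi\Bigr)\le e^{-2n/\kappa^2}.
\end{equation}
Markov's inequality and the Borel--Cantelli lemma give $\int_AR_n\,d\Pi\le e^{-n/\kappa^2}$ for all large $n$, almost surely.
As $\kappa^{-2}>3e^{-\kappa}$, we get $\Pi(A|\D)\to0$.

\step{Step 4: sample knots.}
The sample quantiles converge almost surely to the population quantiles.
So the knot vector eventually lies in a fixed compact set of strictly increasing vectors in $(t_{-X},t_X)^J$.
Add this requirement to $E_n$.
Then $\vt^\circ$ stays in a compact subset of $\Theta$, and the lower bound on $\int R_n\,d\Pi$ holds as before.

The knots are $J$ of the responses.
Fix their indices, in one of at most $n^J$ ways, and condition on these $J$ observations.
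Each contributes a factor of at most $C\nu$ to $R_n$.
Indeed, $W'\le\nu$ and $f_*$ is bounded below on $[t_{-X},t_X]$.
Also $H'(s_j)/H(s_j)\le C$, because $H/H(s_j)$ is a polynomial with values in $[0,1]$ on $[s_{j-1},s_j]$.
On $E_n$, for large $n$, the three frequencies among the other $n-J$ observations are within $1.1/\kappa$ of their true values.
Apply \eqref{test} and Hoeffding's inequality to those observations.
Since $\nu^J$ has a finite prior mean, \eqref{num} holds with $Cn^Je^{-1.6(n-J)/\kappa^2}$ on the right.
The argument ends as in Step~3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asym}}\label{pf:asym}

We first show that $P_\vt$ determines $\vt$ stably, up to relabeling of the mixture components.
The tail comparison in Lemma~\ref{lem:indep} is the method of \citet{teicher}.
The passage from linear independence to an inverse bound follows \citet{jchen} and \citet{ho}.
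The order comparison in Lemma~\ref{lem:inverse} is the idea behind rank estimation \citep{schen}.

\begin{lemma}\label{lem:indep}
For finitely many distinct pairs $(b_l,\nu_l)\in(0,\infty)^2$, the functions $1$, $e^{-x_l}$, $x_le^{-x_l}$ and $ux_le^{-x_l}$ of $u$ are linearly independent on every open interval.
\end{lemma}

\begin{proof}
A linear relation extends to $\R$ by analyticity, and letting $u\to\infty$ shows that its constant term is zero.
Among the indices that occur in it, choose $l$ with the smallest $\nu_l$ and, subject to that, the largest $b_l$.
For every other index $l'$ that occurs, $x_{l'}/x_l$ tends to a limit in $(1,\infty]$.
Multiplying the relation by $e^{x_l}$ therefore gives $C_1+C_2x_l+C_3ux_l\to0$ as $u\to\infty$, with $(C_1,C_2,C_3)\ne\bm0$.
This is impossible.
\end{proof}

Let $\Delta(\vt)=\sup_Q|P_\vt(Q)-P_{\vt_0}(Q)|$, where $Q$ ranges over products of intervals in $\R^{1+q}$.
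Let $\delta(\vt)$ be the distance from $\vt$ to the nearest relabeling of $\vt_0$, truncated at $1$.

\begin{lemma}\label{lem:inverse}
Under (A2) and (C1) to (C3), there is a $\lambda>0$ such that $\Delta\ge\lambda\delta$ on $\Theta$.
\end{lemma}

\begin{proof}
Otherwise there are $\vt_m$, $m\ge1$, with $\Delta(\vt_m)<\delta(\vt_m)/m$.
We pass to subsequences freely, and write $h_m=\log H_m$ and $u_m(s,\z)=h_m(s)-\bbeta_m^\T\z$.

\step{Step 1: $F_m\to F_0$ pointwise on $(0,\tau]\times U$.}
Write $\bbeta_m=|\bbeta_m|\bm e_m$ with unit vectors $\bm e_m\to\bm e$.
For $\z\in U$ and small $\varepsilon$, the two cubes of diameter $\varepsilon$ centered at $\z\pm\varepsilon\bm e$ have positive probability.
For large $m$, monotonicity of $W_m$ places $F_m(s|\z)$ between the averages of $F_m(s|\cdot)$ over these cubes, taken under the covariate law.
Since $\Delta(\vt_m)\to0$, these averages converge to those of $F_0(s|\cdot)$.
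Now let $\varepsilon\to0$.

\step{Step 2: $H_m\to H_0$ and $\bbeta_m\to\bbeta_0$.}
Every $W_m$, including $W_0$, is strictly increasing.
By Step~1, a strict inequality between two values of $u_0$ on $(0,\tau]\times U$ thus holds eventually for $u_m$.
Let $\z_0$ be the center of $U$, choose $\bm v_0$ with $\bbeta_0^\T\bm v_0=1$, and put
\[
c_m=\bbeta_m^\T\bm v_0,\qquad \ell_m=h_m(s')-h_m(s)-\bbeta_m^\T\bm v .
\]
Compare the points $(s',\z_0+\bm v+t\bm v_0)$ and $(s,\z_0)$.
For small $|\bm v|$ and $|t|$ with $t\ne\ell_0$, the sign of $\ell_m-tc_m$ is eventually that of $\ell_0-t$.
Taking $s=s'$ and $\bm v=\bm0$ shows that $c_m>0$ eventually.
Taking $t$ on either side of $\ell_0$ then gives $\ell_m/c_m\to\ell_0$ whenever $|\bm v|$ and $|\ell_0|$ are small.
With $s=s'$ this gives $\bbeta_m/c_m\to\bbeta_0$.
With $\bm v=\bm0$ and a finite chain of nearby points from $s$ to $\tau$, it gives $h_m(s)/c_m\to h_0(s)$.

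We may assume that $c_m\to c\in[0,\infty]$ and that $\bm a_m$ converges.
Then $H_m$ tends to a continuous spline $H_\infty$ with $H_\infty(0)=0$ and $H_\infty(\tau)=1$.
If $c$ were $0$ or $\infty$, then $H_\infty$ would be constant on $(0,\tau)$.
So $0<c<\infty$ and $H_\infty=H_0^c$.
By \eqref{identity}, $H_0$ has a simple zero at $0$.
As $H_\infty$ is a polynomial near $0$, $c$ is a positive integer.
Condition (C3) gives $cr\le r$, so $c=1$.

\step{Step 3: the mixture parameters converge.}
By Steps~1 and~2 and monotonicity, $W_m\to W_0$ on $(-\infty,-\bbeta_0^\T\z_0)$.
We may assume that the weights converge.
Each $\log x_{lm}$ is an affine function of $u$.
We may assume that its coefficient vector either converges, or tends to infinity with a convergent direction.
In the second case $\log x_{lm}(u)\to\pm\infty$ except at no more than one point, with a locally constant sign.
Hence, on some subinterval, for each $l$ either $e^{-x_{lm}}$ tends to a constant or $(b_{lm},\nu_{lm})$ converges in $(0,\infty)^2$.
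By Lemma~\ref{lem:indep}, each of the $L$ distinct true pairs is one of these limits.
There are only $L$ components, so each true pair is the limit of exactly one, and the same lemma matches the weights.
After relabeling, $\vt_m\to\vt_0$.

\step{Step 4: the derivative at $\vt_0$.}
We may assume that $(\vt_m-\vt_0)/|\vt_m-\vt_0|$ tends to a unit vector $\dot\vt$.
Dots denote derivatives at $\vt_0$ in this direction.
Since $\Delta(\vt_m)=o(|\vt_m-\vt_0|)$, the function $\dot F(s|\cdot)$ integrates to zero over every product of intervals under the covariate law.
Being continuous, it vanishes on $U$.
With $\phi=-\dot W/W_0'$, this says that
\[
\phi\{u_0(s,\z)\}=\dot H(s)/H_0(s)-\dot\bbeta^\T\z\qquad\text{on }(0,\tau]\times U .
\]
Differentiating in $\z$ along $\bm v_0$ shows that $\phi$ is affine on the range of $u_0$, which is a half-line.
The right side is bounded, because $B_k\le H_0/a_{k0}$.
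Hence $\phi$ is constant there, $\dot\bbeta=\bm0$, and $\dot H/H_0$ is constant.
As $\dot H(\tau)=0$, we get $\dot H=0$, so $\dot{\bm a}=\bm0$ and $\phi=0$.
On the half-line, therefore,
\[
0=\dot W(u)=\sum_le^{-x_{l0}}\Bigl[-\dot p_l+p_{l0}x_{l0}\bigl\{\dot\nu_l(u-\log b_{l0})-\nu_{l0}\dot b_l/b_{l0}\bigr\}\Bigr].
\]
Lemma~\ref{lem:indep} gives $\dot p_l=\dot\nu_l=\dot b_l=0$ for all $l$.
Thus $\dot\vt=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Let $d=\dim\Theta$.
Let $E_n$ be the event that the frequency of every product of intervals is within $M/\sqrt n$ of its true probability.
By Kiefer's inequality and inclusion--exclusion, $\sup_n\Pr(E_n^c)\to0$ as $M\to\infty$.
By Hoeffding's inequality and Lemma~\ref{lem:inverse},
\[
P_\vt^n(E_n)\le\exp\bigl[-2\{\sqrt n\Delta(\vt)-M\}_+^2\bigr]\le\exp\{2M^2-n\lambda^2\delta(\vt)^2\}.
\]
The prior density is bounded near the finitely many zeros of $\delta$, so \eqref{test} gives
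\[
\E\Bigl(1_{E_n}\int\delta^2R_n\,d\Pi\Bigr)\le e^{2M^2}\int\delta^2e^{-n\lambda^2\delta^2}d\Pi=O(n^{-1-d/2}).
\]
Hence $\int\delta^2R_n\,d\Pi=O_P(n^{-1-d/2})$.

By Lemma~\ref{lem:smooth}, the divergence $\E\log(f_{\vt_0}/f_\vt)$ is twice continuously differentiable in $\vt$, and it attains its minimum $0$ at $\vt_0$.
So $-\E\log R_n\le C$ on the ball $U_n$ of radius $n^{-1/2}$ about $\vt_0$.
Since $\E(\log R_n)_+\le\E R_n\le1$, we have $\E|\log R_n|\le C+2$ there.
Jensen's inequality gives
\[
\log\int R_n\,d\Pi\ge\log\Pi(U_n)-\frac1{\Pi(U_n)}\int_{U_n}|\log R_n|\,d\Pi=-\frac d2\log n+O_P(1).
\]
Dividing the two bounds yields $\E(\delta^2|\D)=O_P(n^{-1})$.

The function $G_s^{-1}=H(s)/(\eta+\zeta\sum_lb_l)$ is invariant under relabeling, and it is bounded and Lipschitz in $\vt$ uniformly in $s$.
So $|G_s^{-1}(\vt)-G_s^{-1}(\vt_0)|\le C\delta(\vt)$, and
\[
\V(G_s^{-1}|\D)=O_P(n^{-1}),\qquad \E(G_s^{-1}|\D)=G_s^{-1}(\vt_0)+O_P(n^{-1/2}).
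\]
Both assertions follow on writing \eqref{exact} as $N\{\E(G_s^{-1}|\D)\}^2+N(N+1)\V(G_s^{-1}|\D)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:proper}}\label{pf:proper}

\begin{proof}
Censored observations contribute factors of at most $1$, so we may drop them.
Since $B_k'$ vanishes wherever $B_k$ does,
\[
H'(y_i)/H(y_i)\le\max\{B_k'(y_i)/B_k(y_i):B_k(y_i)>0\},
\]
and this bound is free of the parameters.
Choose $q$ observations whose covariates form an invertible matrix $\bm Z_*$.
The product of their factors $W'\{\log H(y_i)-\bbeta^\T\z_i\}$ integrates over $\bbeta$ to $|\det\bm Z_*|^{-1}$.
Each remaining factor $W'=\sum_lp_l\nu_lx_le^{-x_l}$ is at most $\max_l\nu_l$.
The marginal likelihood is thus at most a constant times the prior mean of $(\max_l\nu_l)^{n-q}$, which is finite.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Caron and Doucet(2012)]{caron}
Caron, F. and Doucet, A. (2012). Efficient Bayesian inference for generalized Bradley--Terry models. \textit{J. Comput. Graph. Statist.}, 21:174--196. See Section~5 of arXiv:1011.1761.

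\bibitem[Chen(1995)]{jchen}
Chen, J. (1995). Optimal rate of convergence for finite mixture models. \textit{Ann. Statist.}, 23:221--233.

\bibitem[Chen(2002)]{schen}
Chen, S. (2002). Rank estimation of transformation models. \textit{Econometrica}, 70:1683--1697.

\bibitem[Cuzick(1988)]{cuzick}
Cuzick, J. (1988). Rank regression. \textit{Ann. Statist.}, 16:1369--1389.

\bibitem[Gustafson(2005)]{gustafson}
Gustafson, P. (2005). On model expansion, model contraction, identifiability and prior information: two illustrative scenarios involving mismeasured variables. \textit{Statist. Sci.}, 20:111--140.

\bibitem[Ho and Nguyen(2016)]{ho}
Ho, N. and Nguyen, X. (2016). On strong identifiability and convergence rates of parameter estimation in finite mixtures. \textit{Electron. J. Stat.}, 10:271--307.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.}, 58:13--30.

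\bibitem[Horowitz(1996)]{horowitz}
Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \textit{Econometrica}, 64:103--137.

\bibitem[Kiefer(1961)]{kiefer}
Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. \textit{Pacific J. Math.}, 11:649--660.

\bibitem[Le~Cam(1973)]{lecam}
Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \textit{Ann. Statist.}, 1:38--53.

\bibitem[Poirier(1998)]{poirier}
Poirier, D. J. (1998). Revising beliefs in nonidentified models. \textit{Econometric Theory}, 14:483--509.

\bibitem[Ramsay(1988)]{ramsay}
Ramsay, J. O. (1988). Monotone regression splines in action. \textit{Statist. Sci.}, 3:425--441.

\bibitem[Schwartz(1965)]{schwartz}
Schwartz, L. (1965). On Bayes procedures. \textit{Z. Wahrsch. Verw. Gebiete}, 4:10--26.

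\bibitem[Teicher(1963)]{teicher}
Teicher, H. (1963). Identifiability of finite mixtures. \textit{Ann. Math. Statist.}, 34:1265--1269.

\bibitem[Zhong et~al.(2024)]{zhong}
Zhong, C., Yang, J., Shen, J., Li, Z., and Liu, C. C. (2024). On MCMC mixing for predictive inference under unidentified transformation models. arXiv:2411.01382.
\end{thebibliography}

\end{document}
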